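# Graphical Methods in the Morse Theory of the $p$-Laplacian for $p>n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q\ge p>n\ge2$, and let $m$ be a weight between two positive constants on a bounded open subset of $\mathbb R^n$. We show that the generalized Hessian is Fredholm at every Dirichlet solution of $-\Delta_pu=m|u|^{q-2}u$, sign-changing or not. For $q>p$, the Morse lemma holds at nondegenerate solutions. For almost every weight in explicit families of arbitrarily small smooth perturbations of $m$, the full Dirichlet spectrum of the $p$-Laplacian is discrete and every eigenvalue is simple.

**Mathematics Subject Classification (2020).** 49J52, 35J92, 35P30, 58E05.

**Key words:** Generalized Hessian, Mosco convergence, Morse lemma, $p$-Laplacian, nonlinear spectrum.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be bounded and open, let $2\le n<p\le q<\infty$, and let $E=W_0^{1,p}(\Omega)$ carry the norm $\|u\|=\|\nabla u\|_{L^p}$. These assumptions hold throughout. We study the integral functional

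$$f(u)=\int_\Omega\Big(\frac1p|\nabla u|^p-\int_0^{u(x)}g(x,s)\,ds\Big)dx,\qquad u\in E. \tag{1.1}$$

Here $g$ is measurable in $x$ and of class $C^1$ in $s$, and for every $R$ there is $K_R>0$ such that

$$s\,g(x,s)\ge K_R^{-1}|s|^q,\qquad |g_s(x,s)|\le K_R|s|^{q-2}\qquad(|s|\le R). \tag{1.2}$$

The model is $g=\lambda m(x)|s|^{q-2}s$, where $\lambda>0$ and $m$ is a *weight*, that is, a measurable function lying between two positive constants. For $q=p$ this gives the eigenvalue problem

$$-\Delta_pu=\lambda m|u|^{p-2}u,\qquad u\in E. \tag{1.3}$$

Palais and Smale [21] based Morse theory on functionals of class $C^2$ in Hilbert space. Noll [20] explains why integral functionals rarely belong to this class. Following [22, 4], he replaces the Hessian by a graphical limit of second-order difference quotients. Our question is whether such a limit can do the work that Palais and Smale required of the Hessian. It should determine the functional near a nondegenerate critical point, and nondegeneracy should be typical.

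For (1.1), the limit lives on a Hilbert space which depends on the critical point $u$ through the weight $|\nabla u|^{p-2}$. If the integrand is made uniformly elliptic, an extensive local theory is available; see [26, 10, 9, 19, 3]. For the $p$-Laplacian itself the weight vanishes. Its linearization has been studied at the first eigenfunction [24], at radial solutions [1], and at positive solutions with positive right-hand side [11, 5]. The closest work is that of Cingolani, Degiovanni and Sciunzi [8], who estimate critical groups at positive solutions and also treat sign-changing nonlinearities on balls and annuli. The difficulty with a general sign-changing solution is that $u$, $\nabla u$ and the right-hand side may vanish together, on a set about which little is known.

We overcome this difficulty for $p>n$, and so for every $p>2$ in the plane. We use neither boundary regularity nor unique continuation. The results are as follows.

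(a) At every critical point of (1.1), the generalized Hessian is Fredholm and has finite index (Theorem 3.2).

(b) Every bounded set of critical points has finite box-counting dimension (Theorem 4.2). In this sense every eigenvalue of (1.3) has finite multiplicity, for every weight.

(c) The Morse lemma holds, with a homeomorphic change of variables, at each nondegenerate critical point, provided that $q>p$ or that the zero set of the critical point has empty interior (Theorem 4.3).

(d) Starting from any weight, almost every member of an explicit family of smooth multiplicative perturbations has the following properties. The eigenvalues of (1.3) have no finite accumulation point, and each is simple (Theorem 5.1). For given $q>p$, the model functional has only nondegenerate critical points and satisfies the Morse relations (Corollary 5.4).

Statement (d) concerns *all* eigenvalues. The first eigenvalue on a domain is simple and isolated [2], and minimax methods produce an unbounded sequence of eigenvalues [15]. Discreteness of the full spectrum and finiteness of multiplicities are long-standing questions; see [17]. For $p=2$, generic simplicity is a theorem of Uhlenbeck [27]. To our knowledge, neither (b) nor (d) was known for (1.3) with $p\ne2$ and $n\ge2$. We do not decide discreteness for a prescribed weight such as $m=1$.

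The main step is to show that multiplication by the vector field

$$\frac{|\nabla u|^{p-2}\nabla u}{(|\nabla u|^p+|u|^q)^{1/2}}$$

maps the degenerate Hilbert space into $W_0^{1,2}$, where Rellich's theorem applies. This rests on a weighted second-order estimate whose counterpart for $p$-harmonic functions is due to Sarsa [23]; see also [13]. Using the sign of the right-hand side to control the critical set is an idea of Damascelli and Sciunzi [11]. Measuring increments by a weighted quadratic term plus a $p$th power is familiar from [24, 14]. Section 5 follows the transversality scheme of [27], with graphical limits in place of the implicit function theorem.

## 2. The Generalized Hessian

We extend elements of $E$ by zero. By Morrey's inequality they are Hölder continuous on $\mathbb R^n$, and weak convergence in $E$ implies uniform convergence. Put $p'=p/(p-1)$ and

$$a(\xi)=|\xi|^{p-2}\xi,\qquad A(\xi)=Da(\xi),\qquad \beta(s)=|s|^{q-2}s.$$

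By homogeneity there are $c,C>0$ such that, as symmetric matrices,

$$c\big(|\xi|^{p-2}+|\zeta|^{p-2}\big)\mathrm{Id}\le\int_0^1A(\xi+s\zeta)\,ds\le C\big(|\xi|^{p-2}+|\zeta|^{p-2}\big)\mathrm{Id}. \tag{2.1}$$

Condition (1.2) implies $g(x,0)=0$. Hence each critical point $u$ of $f$ satisfies

$$-\operatorname{div}a(\nabla u)=V\beta(u),\qquad K^{-1}\le V\le K,\qquad \|u\|_\infty\le K, \tag{2.2}$$

with a measurable $V$. The constant $K$ is uniform on bounded sets of critical points.

DEFINITION 2.1. For $h\in E$ let

$$|h|_u^2=\int|u|^{q-2}h^2,\qquad \|h\|_u^2=\int|\nabla u|^{p-2}|\nabla h|^2+|h|_u^2.$$

Let $L_u=L^2(|u|^{q-2}dx)$, and let $H_u$ be the closure of $\{(h,\nabla h):h\in E\}$ in $L_u\times L^2(|\nabla u|^{p-2}dx;\mathbb R^n)$. □

We write $h,\nabla h$ for the components of any element of $H_u$, without assuming that either determines the other. The natural map $E\to H_u$ is continuous, but need not be injective. The image of $C_c^\infty(\Omega)$ is dense.

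DEFINITION 2.2. The *generalized Hessian* of $f$ at a critical point $u$ is the bounded form

$$Q(h,k)=\int A(\nabla u)\nabla h\cdot\nabla k-\int g_s(x,u)hk$$

on $H_u$. Its *index* is the supremum of the dimensions of subspaces on which it is negative definite. We call $u$ *nondegenerate* if $\ker Q=\{h:Q(h,\cdot)=0\}$ is trivial. □

Increments $w\in E$ will be measured by

$$\rho_u(w)^2=\|w\|_u^2+\|w\|^p,\qquad B_u(w)=\int\big(a(\nabla u+\nabla w)-a(\nabla u)\big)\cdot\nabla w.$$

By (2.1),

$$c\,\rho_u(w)^2\le B_u(w)+|w|_u^2\le C\rho_u(w)^2. \tag{2.3}$$

Finally, let $U(u)$ be the interior of $\{x\in\Omega:u(x)=0\}$. For $z\in E$,

$$uz=0\quad\Longleftrightarrow\quad z\in W_0^{1,p}(U(u)). \tag{2.4}$$

Indeed, if $uz=0$, then the open set $\{z\ne0\}$ lies in $U(u)$. The truncations $(|z|-\varepsilon)_+\operatorname{sign}z$ have compact support there and converge to $z$. The converse is clear.

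## 3. The Fredholm Property

In this section $u\in E$ satisfies (2.2), and constants depend only on $n,p,q,K,\Omega$ unless indicated. We use two known facts about weak solutions of $-\Delta_pu=F$ with bounded $F$: we have $u\in C^1(\Omega)$ by [12, 25], and $a(\nabla u)\in W^{1,2}_{\rm loc}(\Omega)$ by [18, 7]. Write

$$\sigma=a(\nabla u),\qquad M=(\partial_j\sigma_i),\qquad F=V\beta(u),\qquad S=|\nabla u|^p+|u|^q.$$

Then $|\sigma|^{p'}=|\nabla u|^p$ and $\operatorname{tr}M=-F$. Also $M=0$ almost everywhere on $\{\sigma=0\}$. Quotients by $S$ are read as zero on $\{S=0\}$.

LEMMA 3.1. *For all $h\in C_c^\infty(\Omega)$,*

$$\int\frac{|M|^2}{S}\,h^2\le C\|h\|_u^2. \tag{3.1}$$

*Proof.* We begin with a pointwise inequality. On the open set $\{\sigma\ne0\}$ we have $\nabla u=|\sigma|^{p'-2}\sigma\in W^{1,2}_{\rm loc}$. There put $e=\sigma/|\sigma|$ and $P=\mathrm{Id}+(p-2)e\otimes e$. Since $M=|\nabla u|^{p-2}PD^2u$, the matrix $N=P^{-1/2}MP^{1/2}$ is symmetric. As $e$ is an eigenvector of $P$,

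$$\operatorname{tr}(M^2)=|N|^2,\qquad e\cdot M^2e=|Ne|^2\ge0,\qquad |M|^2\le(p-1)|N|^2.$$

Each eigenvalue of a traceless symmetric matrix $N_0$ has square at most $\frac{n-1}{n}|N_0|^2$. Since $\operatorname{tr}N=-F$, it follows that

$$|Ne|\le\sqrt{\tfrac{n-1}{n}}\,|N|+|F|.$$

The hypothesis $p>n$ is equivalent to $p'(n-1)/n<1$. Therefore

$$\operatorname{tr}(M^2)-p'\,e\cdot M^2e\ge c|M|^2-CF^2. \tag{3.2}$$

With $e=0$ on $\{\sigma=0\}$, this holds almost everywhere in $\Omega$.

Next let $X=M\sigma+F\sigma$. For compactly supported $\psi\in W^{1,2}\cap L^\infty$ we have

$$\int\psi\big(\operatorname{tr}(M^2)-F^2\big)=-\int\nabla\psi\cdot X. \tag{3.3}$$

For smooth fields this is the identity

$$\partial_i(\sigma_j\partial_j\sigma_i-\sigma_i\partial_j\sigma_j)=\partial_i\sigma_j\,\partial_j\sigma_i-(\operatorname{div}\sigma)^2.$$

The general case follows by mollifying first $\sigma$ and then $\psi$, since $X\in L^2_{\rm loc}$.

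Take $\psi=h^2/T$, where $T=S+\eta$ and $\eta>0$. We have

$$\nabla S=p'|\sigma|^{p'-2}M^{\mathsf T}\sigma+q\beta(u)\nabla u. \tag{3.4}$$

Since $|\sigma||\nabla u|=|\sigma|^{p'}\le T$ and $|F|\le K|u|^{q-1}$, this gives

$$\nabla S\cdot X\le p'T\,e\cdot M^2e+CT|u|^{q-1}\big(|M|+|u|^{q-1}\big).$$

Combining this with (3.2) and (3.3), we find

$$c\int\frac{|M|^2h^2}{T}\le C\int\frac{\big(|M|+|u|^{q-1}\big)|h|\,\big(|u|^{q-1}|h|+|\sigma||\nabla h|\big)}{T}.$$

Now $|u|^{2q-2}/T\le|u|^{q-2}$ and $|\sigma|^2/T\le|\nabla u|^{p-2}$. Young's inequality yields $\int|M|^2h^2/T\le C\|h\|_u^2$. Let $\eta\to0$. □

THEOREM 3.2. *Let $u\in E$ satisfy (2.2). Then the natural map $H_u\to L_u$ is compact. The number of $\varepsilon$-balls needed to cover the image of the unit ball is bounded in terms of $\varepsilon,n,p,q,K,\Omega$. Consequently, at every critical point of $f$, the generalized Hessian is Fredholm and has finite index.*

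*Proof.* Let $b=\sigma/\sqrt S$. We prove that, for $h\in C_c^\infty(\Omega)$ and $0<\varepsilon<1$,

$$\|bh\|_{W_0^{1,2}}\le C\|h\|_u, \tag{3.5}$$

$$|h|_u^2\le C\varepsilon\|h\|_u^2+C_\varepsilon\|bh\|_{L^2}^2. \tag{3.6}$$

Put $b_\eta=\sigma/\sqrt{S+\eta}$. By (3.4),

$$|b_\eta|^2\le|\nabla u|^{p-2},\qquad |Db_\eta|^2\le C\big(|M|^2/S+|u|^{q-2}\big).$$

Lemma 3.1 gives (3.5) for $b_\eta$. We then let $\eta\to0$.

For (3.6), choose $\delta=\delta(\varepsilon)\in(0,\varepsilon^2)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ such that

$$\chi=1\text{ on }[0,\delta],\qquad \chi=0\text{ on }[\varepsilon^2,\infty),\qquad |t\chi'(t)|\le\varepsilon.$$

This is possible because $dt/t$ is not integrable at zero. On the set where $|\nabla u|^p\ge\delta|u|^q$, the conditions $q\ge p$ and $|u|\le K$ give

$$|b|^2\ge\tfrac\delta2|\nabla u|^{p-2}\ge\tfrac{\delta^2}2|u|^{q-2q/p}\ge c_\varepsilon|u|^{q-2}. \tag{3.7}$$

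On the remaining set we use the equation. Let $t=(|\nabla u|^p+\eta)/|u|^q$, and test (2.2) with $\chi(t)h^2/u$. This function vanishes near $\{u=0\}$, has compact support and lies in $W^{1,2}$. It is admissible because $\sigma$ is locally bounded. We have

$$|\sigma\cdot\nabla\chi(t)|\le\varepsilon\big(p'|M|+q|\nabla u|^p/|u|\big).$$

The term obtained by differentiating $1/u$ is nonpositive. Dropping it, we get

$$\frac1K\int\chi(t)|u|^{q-2}h^2\le\int_{\{t<\varepsilon^2\}}\Big[\varepsilon\Big(p'\frac{|M|}{|u|}+q\frac{|\nabla u|^p}{u^2}\Big)h^2+2\frac{|\sigma|}{|u|}|h||\nabla h|\Big].$$

On $\{t<\varepsilon^2\}$ we have $S\le2|u|^q$, and

$$\frac{|M|}{|u|}\le\sqrt2\,\frac{|M|}{\sqrt S}|u|^{\frac{q-2}2},\qquad \frac{|\nabla u|^p}{u^2}\le|u|^{q-2},\qquad \frac{|\sigma|}{|u|}\le\varepsilon|\nabla u|^{\frac{p-2}2}|u|^{\frac{q-2}2}.$$

By (3.1) and the Cauchy–Schwarz inequality, the right-hand integral is at most $C\varepsilon\|h\|_u^2$. Letting $\eta\to0$ gives

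$$\int_{\{|\nabla u|^p<\delta|u|^q\}}|u|^{q-2}h^2\le C\varepsilon\|h\|_u^2.$$

Together with (3.7), this proves (3.6).

By (3.5) and Rellich's theorem, the functions $bh$ with $\|h\|_u\le1$ lie in a compact subset of $L^2$ which depends only on $n,p,q,K,\Omega$. Applying (3.6) to differences, and using density, gives the covering statement.

Finally, $Q$ differs by a compact form from $\int A(\nabla u)\nabla h\cdot\nabla k+\int|u|^{q-2}hk$, which is an equivalent inner product on $H_u$. The last assertion follows from the spectral theorem. □

## 4. Second-Order Theory – Local Results

We now identify the limits of difference quotients along weakly convergent directions. Two normalizations are needed, corresponding to the two terms of $\rho_u$.

PROPOSITION 4.1. *Let $u$ be a critical point of $f$. Let $t_j\to0^+$, and let $w_j\in E$ satisfy $\rho_u(w_j)\le Ct_j$. Along a subsequence,*

$$h_j=w_j/t_j\rightharpoonup h\ \text{ in }H_u,\qquad z_j=t_j^{-2/p}w_j\rightharpoonup z\ \text{ in }E,$$

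*and the following statements hold:*

(1) *$|h_j-h|_u\to0$, and $z\in W_0^{1,p}(U(u))$;*

(2) *$t_j^{-1}\langle f'(u+w_j),\varphi\rangle\to Q(h,\varphi)$ for every $\varphi\in E$;*

(3) *$\liminf t_j^{-2}B_u(w_j)\ge\int A(\nabla u)\nabla h\cdot\nabla h$;*

(4) *if $q>p$ or $z=0$, then $t_j^{-2}\int\big(g(x,u+w_j)-g(x,u)\big)w_j\to\int g_s(x,u)h^2$.*

*Proof.* Both sequences are bounded, so we may assume that they converge weakly. Theorem 3.2 gives $|h_j-h|_u\to0$. Since $|z_j|_u\le Ct_j^{1-2/p}\to0$, we have $uz=0$. Thus (1) follows from (2.4).

As $w_j\to0$ in $E$, we may assume that $\nabla w_j\to0$ almost everywhere, with a common majorant in $L^p$. Let

$$A_j=\int_0^1A(\nabla u+s\nabla w_j)\,ds,\qquad \zeta_j=A_j^{1/2}\nabla h_j.$$

Then $\|\zeta_j\|_{L^2}^2=t_j^{-2}B_u(w_j)$ is bounded, and we may assume $\zeta_j\rightharpoonup\zeta$ in $L^2$. On $\{\nabla u\ne0\}$, the matrices $|\nabla u|^{(p-2)/2}A_j^{-1/2}$ are uniformly bounded by (2.1), and they converge almost everywhere. Multiplying $\zeta_j$ by them and taking weak limits shows that $\zeta=A(\nabla u)^{1/2}\nabla h$ on this set. Weak lower semicontinuity gives (3).

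By dominated convergence, $A_j^{1/2}\nabla\varphi\to A(\nabla u)^{1/2}\nabla\varphi$ in $L^2$. The limit vanishes on $\{\nabla u=0\}$. Hence

$$t_j^{-1}\int\big(a(\nabla u+\nabla w_j)-a(\nabla u)\big)\cdot\nabla\varphi=\int\zeta_j\cdot A_j^{1/2}\nabla\varphi\to\int A(\nabla u)\nabla h\cdot\nabla\varphi.$$

For the lower-order term, put $\gamma_j=\int_0^1g_s(x,u+sw_j)\,ds$ and $\Omega_j=\{|w_j|<|u|\}$. On $\{u\ne0\}$, the functions $1_{\Omega_j}\gamma_j|u|^{2-q}$ are uniformly bounded and converge almost everywhere to $g_s(x,u)|u|^{2-q}$. By (1),

$$\int_{\Omega_j}\gamma_jh_j\varphi\to\int g_s(x,u)h\varphi,\qquad \int_{\Omega_j}\gamma_jh_j^2\to\int g_s(x,u)h^2.$$

Outside $\Omega_j$ we have $|\gamma_j|\le C|w_j|^{q-2}$, so

$$|\gamma_jh_j|\le Ct_j^{2(q-1)/p-1}|z_j|^{q-1},\qquad |\gamma_j|h_j^2\le Ct_j^{2q/p-2}|z_j|^q.$$

The first bound tends to zero uniformly, since $2(q-1)>p$. So does the second if $q>p$ or $z=0$. This proves (2) and (4). □

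*Remark.* The principal part of $\frac12Q$ is the Mosco limit on $H_u$ of the second-order difference quotients $\Delta_t$ of $\frac1p\|\cdot\|^p$ at $u$, with directions taken from $E$. Indeed, $\Delta_{t_j}(h_j)$ is obtained from $t_j^{-2}B_u(w_j)$ by replacing $ds$ with $(1-s)\,ds$ in $A_j$. Inequality (2.1) is unaffected, so the proof of (3) gives the lower estimate along weakly convergent sequences. Recovery sequences come from pointwise convergence on $E$ and density. This is the sense in which $Q$ is a generalized Hessian of the kind considered in [20].

The uniformity in Theorem 3.2 has a consequence which requires no nondegeneracy.

THEOREM 4.2. *Every bounded set $\mathcal K$ of critical points of $f$ has finite upper box-counting dimension in $E$. In particular, this holds for the normalized eigenfunctions belonging to any eigenvalue of (1.3).*

*Proof.* Define a metric on $\mathcal K$ by

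$$D(u,v)^2=\big\||\nabla u|^{\frac{p-2}2}\nabla u-|\nabla v|^{\frac{p-2}2}\nabla v\big\|_{L^2}^2+\big\||u|^{\frac{q-2}2}u-|v|^{\frac{q-2}2}v\big\|_{L^2}^2.$$

The first term is comparable to $B_u(v-u)$, and the second to $\int(|u|+|v|)^{q-2}(u-v)^2$. In particular, $\rho_u(v-u)\le CD(u,v)$. Testing the equations for $v,v'\in\mathcal K$ with $v-v'$ gives

$$D(v,v')^2\le C\int(|v|+|v'|)^{q-2}(v-v')^2. \tag{4.1}$$

Consider a $D$-ball in $\mathcal K$ with centre $u$ and radius $0<r\le\operatorname{diam}\mathcal K$. Write its points as $v=u+rh=u+r^{2/p}z$. Then $\|h\|_u+\|z\|\le C$, and (4.1) gives

$$D(v,v')^2\le Cr^2\big(|h-h'|_u^2+\|z-z'\|_\infty^2\big).$$

By Theorem 3.2 and the compactness of $E\to L^\infty$, the ball is covered by $J$ balls of radius $r/2$, with $J$ independent of $u$ and $r$. Thus $\mathcal K$ is covered by $J^k$ balls of radius $2^{-k}\operatorname{diam}\mathcal K$. Since $\|u-v\|^p\le CD(u,v)^2$, the result follows. □

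THEOREM 4.3. *Let $u$ be a nondegenerate critical point of $f$ of index $\mu$. Suppose that $q>p$ or $U(u)=\emptyset$. Then there are a topological splitting $E=E^-\oplus E^+$ with $\dim E^-=\mu$, and a homeomorphism $\Theta$ between neighbourhoods of $0$ with $\Theta(0)=0$, such that*

$$f\big(u+\Theta(w)\big)=f(u)+\|w^+\|^2-\|w^-\|^2.$$

*The critical point $u$ is isolated. Its integral critical group in degree $k$ is $\mathbb Z$ for $k=\mu$ and zero otherwise.*

*Proof.* By density there is a $\mu$-dimensional subspace $E^-\subset E$ on which $Q$ is negative definite. Let $h\mapsto h^-$ be the $Q$-orthogonal projection onto $E^-$. It is continuous on both $H_u$ and $E$. Put $h^+=h-h^-$ and $E^+=\{w\in E:w^-=0\}$.

By maximality of $\mu$, the form $Q$ is nonnegative on $\{h\in H_u:h^-=0\}$. By the Cauchy–Schwarz inequality, a null vector in this space belongs to $\ker Q$. Hence

$$Q(h,h^+-h^-)=Q(h^+,h^+)-Q(h^-,h^-)>0\qquad(0\ne h\in H_u). \tag{4.2}$$

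We claim that there is $c>0$ such that, for all small $w\in E$,

$$\langle f'(u+w),w^+-w^-\rangle\ge c\,\rho_u(w)^2\ge c\|w\|^p. \tag{4.3}$$

Otherwise there are nonzero $w_j\to0$ such that, with $t_j=\rho_u(w_j)$,

$$\limsup t_j^{-2}\langle f'(u+w_j),w_j-2w_j^-\rangle\le0. \tag{4.4}$$

Apply Proposition 4.1. Part (4) is available, since $U(u)=\emptyset$ forces $z=0$. As $h_j^-\to h^-$ in the finite-dimensional space $E^-$, parts (2)–(4) give $Q(h,h-2h^-)\le0$. By (4.2), $h=0$. But then (4.4) and parts (1), (2), (4) give $B_u(w_j)+|w_j|_u^2=o(t_j^2)$, contrary to (2.3). This proves (4.3), and shows that $u$ is isolated.

To construct $\Theta$, put

$$\psi_0(w)=\|w^+\|^2-\|w^-\|^2,\qquad \psi_1(w)=f(u+w)-f(u).$$

Choose $r\le1$ so that (4.3) holds on the closure of $W=\{\|w^+\|<r,\ \|w^-\|<r\}$. On this closure both functions are Lipschitz, and they decrease strictly along the nonconstant orbits of the flow

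$$(\theta,w)\mapsto e^{-\theta}w^++e^{\theta}w^-.$$

Integrating (4.3) along rays, and decreasing $c$, we also have

$$\psi_i\ge c\|w\|^p\ \text{ on }E^+\cap\overline W,\qquad \psi_i\le-c\|w\|^p\ \text{ on }E^-\cap\overline W. \tag{4.5}$$

The product $\pi(w)=\|w^+\|\|w^-\|$ is constant on orbits, and each orbit meets $W$ in an interval. For small $\varepsilon$, (4.5) shows that an orbit with $0<\pi<\varepsilon$ enters $W$ with $\psi_i>\varepsilon$ and leaves it with $\psi_i<-\varepsilon$. Let

$$O_i=\{w\in W:\pi(w)<\varepsilon,\ |\psi_i(w)|<\varepsilon\}.$$

Then $\psi_i$ maps the part of such an orbit in $O_i$ bijectively onto $(-\varepsilon,\varepsilon)$. For nonconstant orbits in $E^+$ or $E^-$, the image is $(0,\varepsilon)$ or $(-\varepsilon,0)$, respectively. There is therefore a unique orbit-preserving bijection $\Theta:O_0\to O_1$ with $\psi_1\circ\Theta=\psi_0$.

Away from $0$, the maps $\Theta$ and $\Theta^{-1}$ are continuous by strict monotonicity along orbits. They are continuous at $0$ because, by (4.5) and the Lipschitz property, $\pi(w_j)\to0$ and $\psi_i(w_j)\to0$ together imply $w_j\to0$. The critical groups are thus those of $\psi_0$, namely $H_k(E^-,E^-\setminus\{0\})$. □

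## 5. Second-Order Theory – Generic Weights

Fix a weight $m$ and a sequence $\phi_1,\phi_2,\ldots\in C_c^\infty(\Omega)$ with $\sum\|\phi_i\|_\infty<\infty$ and the following property:

(T) For every open $U\subset\Omega$, a function in $L^1(U)$ which is orthogonal to all $\phi_i$ supported in $U$ is zero.

For example, take small nonzero multiples of the standard mollifiers on all rational balls with closure in $\Omega$. Put

$$m_\tau=m\exp\sum_i\tau_i\phi_i,\qquad \tau\in[-1,1]^{\mathbb N},$$

and give the cube the product of the uniform probability measures. By choosing the multiples small enough, all the factors $m_\tau/m$ can be placed in any prescribed $C^\infty$ neighbourhood of $1$.

An *eigenpair* for $\tau$ is a solution $(\lambda,u)\in\mathbb R\times E$ of

$$-\Delta_pu=\lambda m_\tau|u|^{q-2}u,\qquad \|u\|=1. \tag{5.1}$$

Necessarily $\lambda>0$. Let $V=\lambda m_\tau$, and let $Q$ be the generalized Hessian at $u$ for $g=V\beta(s)$. On $H_u$ define the continuous linear forms

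$$\omega_0(h)=\int V\beta(u)h,\qquad \omega_i(h)=\int\phi_iV\beta(u)h\quad(i\ge1).$$

The equation and the identity $A(\xi)\xi=(p-1)a(\xi)$ give

$$\omega_0(u)=1,\qquad Q(u,\cdot)=(p-q)\omega_0. \tag{5.2}$$

Put $N_u=\ker Q\cap\ker\omega_0$, and call the eigenpair *regular* if $N_u=0$. By (5.2), this means $\ker Q=0$ when $q>p$, and $\ker Q=\mathbb Ru$ when $q=p$.

THEOREM 5.1. *Let $q\ge p>n\ge2$. For almost every $\tau$ the following statements hold:*

(1) *every eigenpair of (5.1) is regular;*

(2) *for every $\Lambda$, there are only finitely many eigenpairs with $\lambda\le\Lambda$;*

(3) *if $q=p$, each eigenvalue has exactly two normalized eigenfunctions, $u$ and $-u$.*

We prepare the proof by describing tangents to the solution set. Fix a finite set $I\subset\mathbb N$ of cardinality $d$, and freeze the coordinates of $\tau$ outside $I$. Let $\Sigma\subset\mathbb R^I\times\mathbb R\times E$ be the set of triples $s=(\tau_I,\ell,u)$ such that $(e^\ell,u)$ is an eigenpair for $\tau$. Define

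$$\mathcal T_s=\Big\{(\dot\tau,\dot\ell,h)\in\mathbb R^I\times\mathbb R\times H_u:\ \omega_0(h)=0,\ \ Q(h,\cdot)=\dot\ell\,\omega_0+\sum_{i\in I}\dot\tau_i\omega_i\Big\}.$$

Evaluating at $u$ and at elements of $N_u$, we see that on $\mathcal T_s$

$$\dot\ell=-\sum_{i\in I}\dot\tau_i\,\omega_i(u),\qquad \sum_{i\in I}\dot\tau_i\,\omega_i(k)=0\quad(k\in N_u). \tag{5.3}$$

In particular, $\dot\tau=0$ implies $\dot\ell=0$ and $h\in N_u$.

When $q=p$, the set $U(u)$ carries an eigenvalue problem which $Q$ does not see. Call an eigenpair $(\lambda,u)$ *resonant* if $q=p$ and $\lambda$ is also a Dirichlet eigenvalue on $U(u)$ for the same weight.

To control this, let $K\in\mathbb N$, and suppose that $0\ne z\in E$ satisfies $\|z\|^p\le K\int|z|^p$. By Morrey's inequality, $z$ has no zero within a distance $r_K>0$ of a maximum point of $|z|$, where $r_K$ is independent of $z$. Hence there is a finite set $P_K\subset\Omega$ on which no such $z$ vanishes identically. A *stratum* of $\Sigma$ is a set of the form

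$$\big\{s\in\Sigma:\ K^{-1}\le V\le K,\ \ P_K\cap\{u=0\}=Z\big\},\qquad K\in\mathbb N,\ Z\subset P_K.$$

There are countably many strata, and they cover $\Sigma$.

LEMMA 5.2. *Let $s_j=(\tau_I^j,\ell_j,u_j)\to s$ in $\Sigma$, with $s_j\ne s$. Suppose that $s$ is not resonant, or that $s$ and all $s_j$ lie in one stratum. Put*

$$t_j=|\tau_I^j-\tau_I|+|\ell_j-\ell|+\rho_u(u_j-u).$$

*Then a subsequence of $(s_j-s)/t_j$ converges weakly in $\mathbb R^I\times\mathbb R\times H_u$ to a nonzero element of $\mathcal T_s$.*

*Proof.* Apply Proposition 4.1 with $g=V\beta(s)$ and $w_j=u_j-u$. We may assume that $(s_j-s)/t_j$ converges weakly to $(\dot\tau,\dot\ell,h)$. The potentials $V_j$ of $s_j$ then satisfy

$$(V_j-V)/t_j\to V\Big(\dot\ell+\sum_{i\in I}\dot\tau_i\phi_i\Big)\quad\text{uniformly}.$$

The equation for $u_j$ reads

$$\langle f'(u+w_j),\varphi\rangle=\int(V_j-V)\beta(u_j)\varphi. \tag{5.4}$$

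By Proposition 4.1(2), the limit satisfies the linear equation defining $\mathcal T_s$. Since $\|u_j\|=\|u\|$, convexity gives

$$|\omega_0(w_j)|=\Big|\int a(\nabla u)\cdot\nabla w_j\Big|\le B_u(w_j)\le Ct_j^2.$$

Thus $\omega_0(h)=0$, and the limit belongs to $\mathcal T_s$.

We next show that $z=0$ if $q=p$. In $U(u)$ we have $z_j=t_j^{-2/p}u_j$, and so $-\Delta_pz_j=V_j\beta(z_j)$ there. Test this equation with $\psi(z_j-z)$, where $0\le\psi\in C_c^\infty(U(u))$. Since $z_j\to z$ uniformly and weakly in $E$,

$$\int\psi\big(a(\nabla z_j)-a(\nabla z)\big)\cdot\nabla(z_j-z)\to0.$$

By (2.1), $\nabla z_j\to\nabla z$ in $L^p_{\rm loc}(U(u))$. Therefore $z\in W_0^{1,p}(U(u))$ solves $-\Delta_pz=V\beta(z)$ in $U(u)$. If $s$ is not resonant, then $z=0$.

If instead the points lie in one stratum, then $\|z\|^p\le K\int|z|^p$. Moreover $z$ vanishes on $Z$, because every $w_j$ does, and on $P_K\setminus Z$, because $uz=0$. Again $z=0$.

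Suppose now that $(\dot\tau,\dot\ell,h)=0$. Then $\|V_j-V\|_\infty=o(t_j)$, while

$$\int|\beta(u_j)w_j|\le C|w_j|_u+C\|w_j\|^q\le Ct_j.$$

Take $\varphi=w_j$ in (5.4). Parts (1) and (4) of Proposition 4.1 give $B_u(w_j)+|w_j|_u^2=o(t_j^2)$. By (2.3), all three summands of $t_j$ are $o(t_j)$, which is absurd. □

Taking $I=\emptyset$, we see that a regular eigenpair is isolated in each stratum containing it. By separability, *every weight has at most countably many regular eigenpairs.*

Call $I$ *transversal* for an eigenpair if $(\omega_i)_{i\in I}$ is injective on $N_u$. Such a finite set always exists. Indeed, if $k\in N_u$ and $|k|_u=0$, then $Q(k,k)=0$ forces $k=0$ in $H_u$. So $V\beta(u)k$ is a nonzero element of $L^1$ whenever $0\ne k\in N_u$. It remains to use (T) and the finite dimension of $N_u$.

LEMMA 5.3. *Let $\Sigma'\subset\Sigma$ consist of points for which $I$ is transversal. Suppose that one of the following holds:*

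(a) *no point of $\Sigma'$ is regular;*

(b) *$\ell$ is constant on $\Sigma'$, and at each point $\omega_i(u)\ne0$ for some $i\in I$.*

*Then the projection of $\Sigma'$ to $\mathbb R^I$ is a Lebesgue null set.*

*Proof.* We may assume that $\Sigma'$ is nonempty, so that $d\ge1$, and that it lies in one stratum. Let $s\in\Sigma'$. By (5.3) and transversality, the vectors $\dot\tau$ occurring in $\mathcal T_s$ form a space of dimension at most $d-\dim N_u$. Hence $\dim\mathcal T_s\le d$.

Put $\mathcal T_s'=\mathcal T_s$ in case (a), and $\mathcal T_s'=\mathcal T_s\cap\{\dot\ell=0\}$ in case (b). This space contains all the limits given by Lemma 5.2 for sequences in $\Sigma'$. By (5.3), its projection to $\mathbb R^I$ is a proper subspace.

Consider the countable family of coordinates $\tau_i$ $(i\in I)$ and $\int\phi_iu$ $(i\in\mathbb N)$. At the point $s$, use coordinates of the second kind only when $\operatorname{supp}\phi_i\subset\{u\ne0\}$; these extend continuously to $H_u$. By (T) they separate the points of $N_u$. Together with the $\tau_i$, they therefore separate the points of $\mathcal T_s$. Choose $d$ of them forming a linear map $L$ into $\mathbb R^d$ which is injective on $\mathcal T_s$.

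By Lemma 5.2, there is an integer $k$ such that

$$|\tau_I'-\tau_I|+|\ell'-\ell|+\rho_u(u'-u)\le k|Ls'-Ls| \tag{5.5}$$

for all $s'\in\Sigma'$ within distance $1/k$ of $s$. Let $R_s$ be the linear map which sends $L(\dot\tau,\dot\ell,h)$ to $\dot\tau$ for $(\dot\tau,\dot\ell,h)\in\mathcal T_s'$, and vanishes on a complement of $L\mathcal T_s'$. It is singular. Lemma 5.2 and (5.5) give

$$\tau_I'-\tau_I=R_s(Ls'-Ls)+o(|Ls'-Ls|)\qquad(s'\to s\text{ in }\Sigma'). \tag{5.6}$$

Split $\Sigma'$ into countably many pieces on each of which $L$ and $k$ are fixed and the diameter is less than $1/k$. By (5.5), $L$ is injective on such a piece and has a continuous inverse. Thus $\tau_I=G(Ls)$, where $G$ is defined on a subset of $\mathbb R^d$. By (5.6), $G$ has a singular derivative at every point, relative to that subset.

We conclude with the elementary case of Sard's argument. Restrict attention to points at which the position and the derivative are bounded by a fixed constant. Given $0<\varepsilon<1$, let $Y_j$ be the set of those points $y$ at which the first-order remainder is at most $\varepsilon|y'-y|$ whenever $|y'-y|\le1/j$. For a sufficiently small cube of side $\delta$, the image of its intersection with $Y_j$ has outer measure at most $C\varepsilon\delta^d$. Hence $G(Y_j)$ has outer measure at most $C\varepsilon$, with $C$ independent of $j$ and $\varepsilon$. The sets $Y_j$ increase, so the same bound holds for the image of their union. Let $\varepsilon\to0$. □

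*Proof of Theorem 5.1.* We define three countable families of exceptional sets in the cube. We show that each set is null on every slice in certain finitely many coordinates, and then check measurability.

*Degeneracy.* Let $\mathcal D_I$ be the set of $\tau$ admitting a nonregular eigenpair for which $I$ is transversal. By Lemma 5.3(a), its slices in the coordinates $I$ are null.

*Resonance* (for $q=p$). Let $\mathcal R_I$ be the set of $\tau$ admitting a regular eigenpair $(\lambda,u)$ on $\Omega$ and an eigenpair $(\lambda,z)$ on $U(u)$ such that:

- every $\phi_i$ with $i\in I$ is supported in $U(u)$;
- $I$ is transversal for $(\lambda,z)$ on $U(u)$;
- $\int\phi_iV|z|^p\ne0$ for some $i\in I$.

All the preceding results apply to $U(u)$ in place of $\Omega$, with the $\phi_i$ supported there. So every $\tau$ with a regular resonant eigenpair belongs to some $\mathcal R_I$.

Freeze the coordinates outside $I$. Changing $\tau_I$ changes the weight only where $u=0$. Thus $(\lambda,u)$ is also a regular eigenpair for $\tau_I=0$, and there are only countably many such pairs. Each fixes both $U(u)$ and $\lambda$. Lemma 5.3(b), applied on $U(u)$, shows that each contributes a null set of $\tau_I$.

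*Multiplicity* (for $q=p$). Let $\mathcal M_i$ be the set of $\tau$ admitting regular eigenpairs $(\lambda,u)$ and $(\lambda,v)$ with

$$\int\phi_iV|u|^p\ne\int\phi_iV|v|^p.$$

Take $I=\{i\}$, freeze the other coordinates, and fix a stratum for each of the two eigenpairs. Suppose that such quadruples $(\tau_i^j,\ell_j,u_j,v_j)$ converge to another one, $(\tau_i,\ell,u,v)$, with $\tau_i^j\ne\tau_i$. By regularity, the limits in Lemma 5.2 have $\dot\tau\ne0$. By (5.3), a subsequence of $(\ell_j-\ell)/(\tau_i^j-\tau_i)$ converges both to $-\int\phi_iV|u|^p$ and to $-\int\phi_iV|v|^p$, which is impossible. So $\tau_i$ is locally constant on this separable set of quadruples, and the slice of $\mathcal M_i$ is countable.

*Measurability.* Choose a countable set $\mathcal C\subset C_c^\infty(\Omega)$, containing $0$, whose members supported in $U$ are dense in $W_0^{1,p}(U)$ for every open $U\subset\Omega$. It suffices to arrange this for finite unions of rational balls. Since $Q$ is Fredholm, $I$ is transversal if and only if there is an integer $k$ such that

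$$\|h\|_u\le k\Big(\sup_{\varphi\in\mathcal C,\ \|\varphi\|_u<1}|Q(h,\varphi)|+\sum_{i\in I\cup\{0\}}|\omega_i(h)|\Big)\qquad\text{for all }h\in\mathcal C.$$

For fixed $h$ and $\varphi$, each quantity here is continuous in $(\tau,\lambda,u)$. Transversality is therefore a Borel condition. So is regularity, which is the case $I=\emptyset$.

For $\varphi\in C_c^\infty(\Omega)$, the condition $\operatorname{supp}\varphi\subset U(u)$ is $F_\sigma$ in $u$. The condition $z\in W_0^{1,p}(U(u))$ is closed, by (2.4). The equation and transversality for $z$ are expressed as above, using only members of $\mathcal C$ supported in $U(u)$. They are Borel conditions as well.

Thus all the exceptional sets are projections of Borel subsets of Polish spaces. Such projections are universally measurable [16, Theorem 21.10]. By Fubini's theorem, the exceptional sets are null.

*Conclusion.* Take $\tau$ outside their union. Every eigenpair is then regular and nonresonant. In particular, (1) holds.

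The eigenpairs with $\lambda\le\Lambda$ form a compact set. Indeed, $1=\lambda\int m_\tau|u|^q$ bounds $\lambda$ away from zero. If $u_j\rightharpoonup u$, then testing (5.1) with $u_j-u$ gives $B_u(u_j-u)\to0$, and hence strong convergence. At an accumulation point of this compact set, Lemma 5.2 with $I=\emptyset$ would produce a nonzero element of $N_u$. This proves (2).

Finally, let $q=p$, and let $(\lambda,u)$ and $(\lambda,v)$ be eigenpairs. Since $\tau$ lies in no $\mathcal M_i$, property (T) gives $|u|=|v|$. Suppose $u\ne\pm v$. Then $u_1=(u+v)/2$ and $u_2=(u-v)/2$ are nonzero, and $u_1u_2=0$. At almost every point one of their gradients vanishes, so

$$a(\nabla u_1\pm\nabla u_2)=a(\nabla u_1)\pm a(\nabla u_2),\qquad \beta(u_1\pm u_2)=\beta(u_1)\pm\beta(u_2).$$

Adding and subtracting the equations for $u$ and $v$ shows that $u_1$ and $u_2$ are eigenfunctions for $\lambda$. Their normalizations have different absolute values, contrary to what we have just proved. This gives (3). □

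COROLLARY 5.4. *Let $q>p>n\ge2$. For almost every $\tau$, the functional*

$$f(v)=\int_\Omega\Big(\frac1p|\nabla v|^p-\frac1qm_\tau|v|^q\Big)dx$$

*has finitely many critical points below each level. Each is nondegenerate and satisfies the conclusion of Theorem 4.3. If $c_1<c_2$ are regular values and $\nu_k$ counts the critical points of index $k$ with values between them, then*

$$\sum_k\nu_kt^k=\sum_k\dim H_k\big(\{f\le c_2\},\{f\le c_1\}\big)\,t^k+(1+t)R(t).$$

*Here homology is taken over any field, and $R$ is a polynomial with nonnegative integer coefficients.*

*Proof.* The origin is nondegenerate of index zero, since $H_u=\{0\}$ for $u=0$. A nonzero critical point $v$ corresponds to the eigenpair $(\|v\|^{q-p},v/\|v\|)$. The two generalized Hessians differ by a positive factor, and $f(v)=(\frac1p-\frac1q)\|v\|^p$. So Theorems 5.1 and 4.3 apply.

Palais–Smale sequences are bounded, because $qf(v)-\langle f'(v),v\rangle=(\frac qp-1)\|v\|^p$. They have strongly convergent subsequences by the monotonicity argument used above. The displayed formula is now the Morse relation for a $C^1$ functional with the Palais–Smale condition and isolated critical points [6, Chapter I], with the critical groups given by Theorem 4.3. □

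*Remarks.* (1) Together with the unbounded minimax sequence of eigenvalues, Theorem 5.1 shows that for almost every $\tau$ the whole spectrum of (1.3) with weight $m_\tau$ is a sequence $\lambda_1<\lambda_2<\cdots\to\infty$ of simple eigenvalues. It does not assert that every one of them is a minimax value.

(2) Exceptional weights do occur. On a ball with $m=1$, reflect the first eigenfunction of a half-ball oddly. Its rotations form a continuum of normalized eigenfunctions for one eigenvalue.

(3) The algebraic inequality (3.2) fails for $2<p\le n$, as the field $\sigma=x/|x|^n$ of the fundamental solution shows. We do not know whether Theorem 3.2 itself extends to that range.
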